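# EFFICIENCY OF ESTIMATES FOR SHIFT THAT ARE DIFFERENCES OF ONE-SAMPLE STATISTICS

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Consider two independent samples $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_n)$ with densities

$$f(x)\quad\text{and}\quad f(y-\Delta), \tag{0.1}$$

where $f$ is unknown and need not be symmetric. This is Model II of Høyland [8]. We put $N=m+n$ and $\nu=mn/N$, and let $m/N\to\lambda\in(0,1)$. The asymptotic variance of an estimate $\Delta_N$ will always mean that of $\nu^{1/2}(\Delta_N-\Delta)$.

Høyland compares two estimates introduced in [7] and [11],

$$\Delta^{**}=\operatorname{med}(Y_j-X_i),\qquad \Delta^*=\operatorname{med}_{i\le j}\tfrac12(Y_i+Y_j)-\operatorname{med}_{i\le j}\tfrac12(X_i+X_j). \tag{0.2}$$

The first has asymptotic variance

$$v^{**}(f)=1\Big/\Big[12\Big(\int f^2\Big)^2\Big]. \tag{0.3}$$

Under mild conditions he shows that $\Delta^*$ is less efficient than $\Delta^{**}$ unless $f$ is symmetric, and that its relative efficiency may be zero.

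However, $\Delta^*$ has the convenient form

$$\Delta_N=B_N(Y)-A_N(X). \tag{0.4}$$

We call any estimate of this form *separable*, $A_N$ and $B_N$ being arbitrary measurable real functions. With a separable estimate each sample is reduced to one number, and the estimated contrasts among several samples add up. Conversely, suppose that three contrasts are each estimated from their own two samples, and that $\Delta_{12}(x,y)+\Delta_{23}(y,z)=\Delta_{13}(x,z)$ identically. Fixing $z$ shows that $\Delta_{12}$ is separable. Lehmann [11] and Spjøtvoll [14] obtain additivity in another way, by letting every contrast depend on all the samples.

We ask whether the loss found by Høyland comes from the particular statistic in $\Delta^*$ or from the form (0.4). How efficient can a separable estimate be?

Besides $v^{**}$, the natural standard is $1/I(f)$, where $I(f)$ is the Fisher information for location. An estimate is *efficient at* $f$ if $\nu^{1/2}(\Delta_N-\Delta)$ tends in law to $N(0,1/I(f))$ for every $\Delta$ and every translate of $f$. As Stein [15] anticipated, this can be achieved without knowing $f$; see Beran [1] and, for recent work on log-concave $f$, [13]. For symmetric $f$ with finite information it is achieved by a separable estimate, the difference of two of Stone's estimates [16]. Without symmetry we find the following.

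(i) No separable estimate is efficient at all $f$ with finite information. For a regular parametric family of shapes with a convex parameter set and a continuously differentiable information matrix, an efficient separable estimate exists if and only if a certain antisymmetric matrix vanishes (Theorem 2.1). No regularity or equivariance is required of the estimates.

(ii) For each $\epsilon>0$ there is nevertheless a separable estimate with asymptotic variance at most $\min\{(1+\epsilon)/I(f),\,v^{**}(f)\}$ at every $f$ with finite information (Theorem 2.2).

(iii) If the risk is evaluated uniformly on compact parameter sets, the best efficiency that separable estimates can guarantee over a regular family is given exactly by an isoperimetric problem (Theorem 3.1). Relative to $\Delta^{**}$, the guarantee can be arbitrarily small on smooth families of unimodal densities (Theorem 3.2).

(iv) For two-piece families the problem in (iii) has a closed-form solution (Theorem 4.1). For the two-piece normal family the best guarantee relative to $1/I$ is $1-8/(3\pi)=.151$, although a nonseparable estimate attains 1.

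The closest earlier study of one-sample estimates without symmetry is that of Bickel and Lehmann [3], who compare L-, R- and M-estimates with the mean. The condition in (i) is the integrability condition for orthogonal parameters, familiar from Cox and Reid [5]. What is new here is that this condition binds every separable sequence of estimates, and that the cost of its failure can be computed exactly. The duality used in (iii) is a case of the formula for Mañé's critical value [4]; we include a proof.

**1. General remarks.**

1.1. *Families of shapes.* Let $S\subset R^k$ be open and connected. A family of densities $f_s$, $s\in S$, is *smooth* if

$$\theta=(\zeta,s)\mapsto f_s^{1/2}(\cdot-\zeta)$$

is continuously differentiable from $R\times S$ into $L^2$. In (0.1) we then take $f=f_s(\cdot-\zeta)$, with $\zeta$ and $s$ unknown.

The information matrix $J=(J_{ij})_{0\le i,j\le k}$ for $\theta$ is a continuous function of $s$ alone. Put

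$$I=J_{00},\qquad a_j=J_{0j}/I,\qquad G_{ij}=J_{ij}-Ia_ia_j\qquad(1\le i,j\le k).$$

With $|y|_G^2=y^TGy$, the information quadratic form becomes

$$I\,(d\zeta+a\cdot ds)^2+|ds|_G^2. \tag{1.1}$$

When $a$ is continuously differentiable we write

$$\Omega_{ij}=\partial a_j/\partial s_i-\partial a_i/\partial s_j. \tag{1.2}$$

A smooth family is *regular* if $J$ is nonsingular and $\theta$ is identifiable. For a regular family, Le Cam's construction gives one-sample estimates $\hat\theta=(\hat\zeta,\hat s)$ such that $n^{1/2}(\hat\theta-\theta)$ tends in law to $N(0,J^{-1})$, uniformly on compact sets ([2], Section 2.5). By the delta method, for any $\tau\in C^1(S)$ the separable estimate

$$[\hat\zeta_Y+\tau(\hat s_Y)]-[\hat\zeta_X+\tau(\hat s_X)] \tag{1.3}$$

is asymptotically normal about $\Delta$, uniformly on compact sets. By (1.1) its asymptotic variance is

$$V_\tau=1/I+|\nabla\tau-a|^2_{G^{-1}}. \tag{1.4}$$

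In the same way

$$\hat\zeta_Y-\hat\zeta_X+a(\hat s_X)\cdot(\hat s_Y-\hat s_X) \tag{1.5}$$

has asymptotic variance $1/I$, uniformly on compact sets. Thus (1.5) is always efficient, but in general it is not separable.

1.2. *Two lemmas.* Let $P_f$ and $E_f$ refer to the case where both samples have density $f$. For a given estimate put

$$D_N=\nu^{1/2}\Delta_N,\qquad r(f)=\sup_C\ \limsup_N\ E_f\min(C,D_N^2).$$

A *path* is a family $f_t$, with $t$ in a compact interval, such that $f_t^{1/2}$ is continuously differentiable in $L^2$. Its element of length is $d\ell=2\|\partial_tf_t^{1/2}\|_2\,dt$.

LEMMA 1.1. *Let $\Delta_N$ be separable, and let $\mathcal U$ be a set of densities such that*

(H1) *for some $M>0$, $P_f(|D_N|\le M)\ge.9$ for all $f\in\mathcal U$ and $N\ge M$;*

(H2) *$\Delta_N\to\Delta$ in probability under* (0.1) *whenever $f$ and $f(\cdot-\Delta)$ belong to $\mathcal U$.*

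*Let $\gamma_1,\dots,\gamma_l$ be paths in $\mathcal U$, and put $\gamma_{l+1}=\gamma_1$. Suppose that the last density of $\gamma_j$ is the first density of $\gamma_{j+1}$ shifted by $d_j$. If $r\le w$ on these paths, where $w$ is continuous along each path, then*

$$\Big|\sum_jd_j\Big|\le\sum_j\int_{\gamma_j}w^{1/2}\,d\ell. \tag{1.6}$$

PROOF. We first attach a centre to each of the two statistics. Fix $u$ with $0<u\le1/(10M)$ and $u^2w<2$ on the paths. For $N\ge M$ put

$$A=u\nu^{1/2}A_N(X),\qquad B=u\nu^{1/2}B_N(Y),\qquad \varphi_B(f)=E_fe^{iB}.$$

Since $A$ and $B$ are independent, (H1) gives for each $f\in\mathcal U$ a number $y$ with $P_f(|B-y|\le.1)\ge.9$. Hence $|e^{-iy}\varphi_B(f)-1|\le.3$. Therefore $\varphi_B(f)$ is nonzero and has an argument $\vartheta$ within $.4$ of $y$, so that

$$P_f(|B-\vartheta|\le\tfrac12)\ge.9. \tag{1.7}$$

Only one argument of $\varphi_B(f)$ can satisfy $P_f(|B-\vartheta|<1)>\frac12$. We denote it by $\vartheta_B(f)$. Along a path the law of $B$ is continuous in total variation, so (1.7) and this uniqueness show that $\vartheta_B$ is continuous. Define $\varphi_A$ and $\vartheta_A$ in the same way.

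Next we bound the speed of the centres, by the circular form of the Cramér–Rao argument (cf. [12]). Along a path, $\Xi_t=\prod_{j\le n}f_t^{1/2}(y_j)$ is continuously differentiable in $L^2$, with $2\|\dot\Xi\|_2=n^{1/2}\dot\ell$. Thus $\varphi_B$ and $\vartheta_B$ are continuously differentiable, and

$$|\varphi_B|\,\dot\vartheta_B=2\int\sin(B-\vartheta_B)\,\Xi\,\dot\Xi .$$

Since $E_f\cos(B-\vartheta_B)=|\varphi_B|$, we have $E_f\sin^2(B-\vartheta_B)\le1-|\varphi_B|^2$. The Schwarz inequality gives

$$|\dot\vartheta_B|\le n^{1/2}x_B\dot\ell,\qquad x_B=(|\varphi_B|^{-2}-1)^{1/2},$$

and likewise $|\dot\vartheta_A|\le m^{1/2}x_A\dot\ell$. By independence, $(1+x_A^2)(1+x_B^2)=|E_fe^{iuD_N}|^{-2}$. Consequently the function

$$c_N=\frac{n\vartheta_A+m\vartheta_B}{Nu\nu^{1/2}}$$

satisfies, by the Schwarz inequality again,

$$|\dot c_N|\le u^{-1}(x_A^2+x_B^2)^{1/2}\dot\ell\le u^{-1}\big(|E_fe^{iuD_N}|^{-2}-1\big)^{1/2}\dot\ell. \tag{1.8}$$

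Now let $f$ and $f_d=f(\cdot-d)$ belong to $\mathcal U$, and give the two samples these densities. With probability greater than $\frac14$, $\Delta_N$ lies within $2/(u\nu^{1/2})$ of the constant

$$[\vartheta_B(f_d)-\vartheta_A(f)]/(u\nu^{1/2}).$$

By (H2) this constant tends to $d$. Using the same fact with shift zero, at $f$ and at $f_d$, we get $c_N(f_d)-c_N(f)\to d$. Hence the sum of the increments of $c_N$ along $\gamma_1,\dots,\gamma_l$ tends to $\sum d_j$.

Finally, (H1) gives $|E_fe^{iuD_N}|\ge.7$, so the right side of (1.8) is bounded uniformly in $N$. The inequality $\cos z\ge1-\min(2,z^2/2)$ gives

$$\liminf_N|E_fe^{iuD_N}|\ge1-u^2w/2.$$

Integrating (1.8) and applying Fatou's lemma for the upper limit, we obtain

$$\Big|\sum_jd_j\Big|\le\sum_j\int_{\gamma_j}u^{-1}\big[(1-u^2w/2)^{-2}-1\big]^{1/2}d\ell .$$

Letting $u\to0$ proves (1.6). ∎

All curves in $S$ are understood to be piecewise continuously differentiable.

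LEMMA 1.2. *Consider a smooth family, an open interval $Z$ and a set $S_0\subset S$. Let $\Delta_N$ be separable and satisfy* (H1) *and* (H2) *on $\mathcal U=\{f_s(\cdot-\zeta):\zeta\in Z,\ s\in S_0\}$. Suppose that $r\le w(s)$ on $\mathcal U$, with $w$ continuous. Then $w\ge1/I$ on $S_0$, and for every closed curve in $S_0$*

$$\Big|\oint a\cdot ds\Big|\le\oint(w-1/I)^{1/2}|ds|_G. \tag{1.9}$$

PROOF. Let $s(t)$, $0\le t\le1$, be the curve, and let $\zeta(t)$ be any piecewise continuously differentiable function. Cut $[0,1]$ into finitely many intervals, on each of which both functions are continuously differentiable and $\zeta$ varies by less than the length of $Z$. On each interval add a constant to $\zeta$ so that its values lie in $Z$. This produces paths as in Lemma 1.1, with $\sum d_j=\zeta(1)-\zeta(0)$.

Writing $y=\dot\zeta+a\cdot\dot s$ and using (1.1), we conclude that for every piecewise continuous $y$

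$$\int_0^1y\,dt-\oint a\cdot ds\le\int_0^1w^{1/2}\big(Iy^2+|\dot s|_G^2\big)^{1/2}dt. \tag{1.10}$$

A constant curve with $y=1$ gives $wI\ge1$. If $wI>1$ on the curve, take $y=|\dot s|_G\,[I(wI-1)]^{-1/2}$. Then (1.10) reduces to

$$-\oint a\cdot ds\le\oint(w-1/I)^{1/2}|ds|_G .$$

In general, apply this to $w+\delta$ and let $\delta\downarrow0$. Reversing the curve gives the other sign. ∎

**2. Efficiency at each fixed distribution.**

2.1. *A criterion.*

THEOREM 2.1. *Consider a smooth family for which $a$ is continuously differentiable.*

(i) *If some separable estimate is efficient at every $f_s$, then $\Omega=0$ on $S$.*

(ii) *If the family is regular, $S$ is convex and $\Omega=0$, then some separable estimate is efficient at every $f_s$, uniformly on compact sets.*

PROOF. (i) We obtain (H1) from a category argument, of a kind used in estimation by Le Cam and Schwartz [10]. For $M=1,2,\dots$ let $\Theta_M$ be the set of $(\zeta,s)$ such that $f=f_s(\cdot-\zeta)$ satisfies

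$$P_f(|D_N|\le M)\ge.9\quad\text{for all }N\ge M.$$

For fixed $N$ this probability is continuous in $(\zeta,s)$, so $\Theta_M$ is closed in $R\times S$. The sets $\Theta_M$ cover $R\times S$, because $D_N$ converges in law at each point.

Let $S'\subset S$ be open and nonempty. By Baire's theorem some $\Theta_M$ contains a set $Z\times S_0$, where $Z$ is an open interval and $S_0\subset S'$ is an open ball. Efficiency implies (H2) and $r=1/I$. Lemma 1.2 with $w=1/I$ shows that $\oint a\cdot ds=0$ for every closed curve in $S_0$, so that $\Omega=0$ on $S_0$. Thus $\Omega$ vanishes on a dense subset of $S$, and by continuity on all of $S$.

(ii) Here $a=\nabla\tau$ for some $\tau$, and (1.3) is efficient by (1.4). ∎

2.2. *Examples.* If all $f_s$ are symmetric about zero, the score for $\zeta$ is odd and the scores for $s$ are even, so $a=0$. If $k=1$, then $\Omega=0$ trivially. In general two unknown parameters besides location suffice to produce an obstruction.

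For the gamma densities with scale $\sigma$ and shape $\rho>2$ we have

$$I=\frac1{\sigma^2(\rho-2)},\qquad a\cdot ds=(\rho-2)\,d\sigma+\sigma\,\frac{\rho-2}{\rho-1}\,d\rho,$$

so that $|\Omega_{12}|=1/(\rho-1)$. An efficient separable estimate therefore exists if either $\sigma$ or $\rho$ is known, and none exists if both are unknown.

The next result shows that the obstruction is present near every density with finite information. Write $\psi=-f'/f$, let $E$ denote expectation under $f$, and let $C_c^\infty$ be the class of infinitely differentiable functions with compact support.

COROLLARY 2.1. *Let $I(f)<\infty$. There are $b_1,b_2\in C_c^\infty$ such that no separable estimate is efficient throughout any neighbourhood of $s=0$ in the family*

$$f_s\propto f\exp(s_1b_1+s_2b_2).$$

*If $f$ is symmetric about zero, $b_1$ may be any odd function in $C_c^\infty$ with $Eb_1'=0$ and $Eb_1^2>0$, and $b_2$ may be taken even.*

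PROOF. The family is smooth, with $I(s)=E_s(\psi-s\cdot b')^2$ and, by partial integration, $J_{0j}=E_sb_j'$. Hence $a$ is continuously differentiable. If $Eb_1'=Eb_2'=0$, then

$$I(f)\,\Omega_{12}(0)=E(b_1b_2'-b_2b_1'). \tag{2.1}$$

By Theorem 2.1 it suffices to make (2.1) nonzero.

Choose $\chi,b_0\in C_c^\infty$ with $E\chi^2>0$ and $Eb_0'=1$. Put

$$b_1=\chi\cos tx-\epsilon_1b_0,\qquad b_2=\chi\sin tx-\epsilon_2b_0,$$

where $\epsilon_1=E(\psi\chi\cos tX)$ and $\epsilon_2=E(\psi\chi\sin tX)$. Then $Eb_1'=Eb_2'=0$. By the Riemann–Lebesgue lemma $\epsilon_1,\epsilon_2\to0$ as $t\to\infty$. Thus (2.1) equals $tE\chi^2+o(t)$, which is nonzero for large $t$.

In the symmetric case every even $b_2$ has $Eb_2'=0$, and partial integration turns (2.1) into

$$-2\int b_2\,f^{1/2}\,(b_1f^{1/2})'\,dx .$$

The factor multiplying $b_2$ is even. If the integral vanished for all even $b_2$, then $(b_1f^{1/2})'$ would vanish a.e. on $\{f>0\}$. It also vanishes a.e. on $\{f=0\}$, since the derivative of an absolutely continuous function is zero a.e. on its zero set. Then $b_1f^{1/2}$ would be constant, hence zero, contrary to assumption. ∎

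Thus, in a layout with three or more samples and unknown $f$, estimated contrasts cannot at the same time be additive, depend only on their own two samples, and be efficient at every $f$ with finite information.

2.3. *Estimates that are nearly efficient.* As long as $f$ is held fixed in the passage to the limit, Theorem 2.1 cannot be strengthened to a bound on the efficiency that is less than 1.

THEOREM 2.2. *For each $\epsilon>0$ there are translation equivariant one-sample statistics $T_n$ with the following property. For every $f$ with $I(f)<\infty$, $\nu^{1/2}[T_n(Y)-T_m(X)-\Delta]$ is asymptotically normal with mean zero and variance at most*

$$\min\{(1+\epsilon)/I(f),\ v^{**}(f)\}. \tag{2.2}$$

PROOF. We construct a countable list of location functionals, and a rule by which both samples eventually select the same one. The rule rests on the consistent testing of closed hypotheses (cf. [6]), as does Hodges' example of superefficiency.

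Let $\mu(F)$ be the root of $E_F\tanh(X-\mu)=0$, and put $W=X-\mu(F)$. For $b\in C_c^\infty$ define

$$T_b(F)=\mu(F)+Eb(W),\qquad Q_b(F)=2Eb(W)-\int b^2dx,\qquad V_b(F)=E\phi_b^2(W),$$

where

$$\phi_b(z)=b(z)-Eb(W)+\frac{1-Eb'(W)}{E\operatorname{sech}^2W}\,\tanh z .$$

The functional $T_b$ is translation equivariant, while $Q_b$ and $V_b$ are translation invariant. Let $F_n$ be the empirical distribution function. Taylor expansion shows that $n^{1/2}[T_b(F_n)-T_b(F)]$ is asymptotically $N(0,V_b(F))$.

Choose a sequence $b_1,b_2,\dots$ dense in $C_c^\infty$ for the norm $\|b\|_\infty+\|b'\|_\infty+\|b\|_2$. Write $V_i$ and $Q_i$ for the corresponding functionals. If $I(f)<\infty$, then

$$\inf_iV_i(F)=1/I(f),\qquad \sup_iQ_i(F)=\int f^2. \tag{2.3}$$

Indeed, $E\phi_b(W)\psi(X)=E\phi_b'(W)=1$ gives $V_b\ge1/I$. If $b(W)\to\psi(X)/I$ in mean square, then $Eb(W)\to0$ and $Eb'(W)=Eb(W)\psi(X)\to1$, so $V_b\to1/I$. The second identity follows from $Q_b=\int f^2-\int[b(x)-f(x+\mu)]^2dx$.

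Since $E[(F(X)-\frac12)\psi(X)]=\int f^2$, the Schwarz inequality gives $1/I\le v^{**}$. Equality forces $f'$ to be proportional to $(F-\frac12)f$, hence $f$ to be proportional to $F(1-F)$, so that $F$ is logistic.

Suppose first that $F$ is not logistic. By (2.3) there is a least index $i=i(F)$ for which $V_i(F)$ does not exceed (2.2). Equivalently, $i(F)$ is the least $i$ such that

$$V_i\le(1+\epsilon)V_l\quad\text{and}\quad12V_i\,[\max(Q_l,0)]^2\le1\qquad\text{for all }l. \tag{2.4}$$

There are constants $C_i$, depending only on $b_i$, and random variables $\eta_n=O_P(n^{-1/2})$, not depending on $i$, such that

$$|V_i(F_n)-V_i(F)|+|Q_i(F_n)-Q_i(F)|\le C_i\eta_n. \tag{2.5}$$

To see this, note that $V_i$ and $Q_i$ are polynomials in $1/E\operatorname{sech}^2W$ and finitely many expectations $Eg(W)$, of degree at most two in the first variable. Each $g$ is bounded, Lipschitz and of bounded variation. Replacing $F$ by $F_n$ changes $Eg(W)$ by at most

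$$\|g'\|_1\|F_n-F\|_\infty+\|g'\|_\infty|\mu(F_n)-\mu(F)|,$$

and (2.5) follows.

Let $\hat\imath$ be the least $i$ satisfying (2.4) when $V_i$, $V_l$ and $Q_l$ are replaced respectively by

$$V_i(F_n)-C_in^{-1/4},\qquad V_l(F_n)+C_ln^{-1/4},\qquad Q_l(F_n)-C_ln^{-1/4}.$$

If there is no such $i$, put $\hat\imath=1$. When $\eta_n\le n^{-1/4}$, the index $i(F)$ passes this test. Each of the finitely many smaller indices violates (2.4) strictly for some fixed $l$, and so fails with probability tending to 1. Hence $P(\hat\imath=i(F))\to1$.

If $F_n$ is within Kolmogorov distance $n^{-1/4}$ of the logistic location-scale family, let $T_n$ be the one-sample Hodges–Lehmann estimate. Otherwise let $T_n=T_{b_{\hat\imath}}(F_n)$. This statistic is translation equivariant.

A continuous $F$ that is not logistic has positive distance from the logistic family. Since $i(F)$ is translation invariant, both samples then use the functional with index $i(F)$, with probability tending to 1. The limiting variance is $V_{i(F)}(F)$. If $F$ is logistic, the estimate equals $\Delta^*$ with probability tending to 1, and its limiting variance is $v^{**}=1/I$ by [7]. ∎

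The functional estimated by $T_n$ changes abruptly with $i(F)$, and Theorem 2.2 says nothing about distributions that move with $N$. The next section measures the loss that this conceals.

**3. Guaranteed efficiency.**

3.1. *The minimax risk.* Consider a smooth family and a positive continuous function $v$ on $S$, to be used as the standard of comparison. Define

$$R_v=\sup_{K,\,C}\ \limsup_N\ \sup_{(\zeta,\Delta,s)\in K}E\min\{C,\ \nu(\Delta_N-\Delta)^2/v(s)\}, \tag{3.1}$$

where $K$ runs through the compact subsets of $R^2\times S$. For the estimate (1.3), $R_v=\sup_SV_\tau/v$.

The *guaranteed efficiency* of the class of separable estimates relative to $v$ is

$$e(v)=1/\inf R_v,$$

the infimum being over all separable estimates. For comparison, in a regular family the nonseparable estimate (1.5) has $R_{1/I}=1$.

Markov's inequality yields the following fact, which we use twice.

(3.2) *If $R_v<\infty$, then* (H1) *and* (H2) *hold on the densities corresponding to any compact subset of $R\times S$, and $r\le R_vv$.*

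For (H1) it is enough to take $C=10(R_v+1)$ in (3.1).

THEOREM 3.1. *For a regular family the following three numbers, possibly infinite, are equal:*

(i) $1/e(v)$;

(ii) $\inf_{\tau\in C^1(S)}\sup_SV_\tau/v$;

(iii) *the infimum of all $\kappa$ such that $\kappa v\ge1/I$ on $S$ and, for every closed curve in $S$,*

$$\Big|\oint a\cdot ds\Big|\le\oint(\kappa v-1/I)^{1/2}|ds|_G. \tag{3.3}$$

*In particular, with the supremum taken over nonconstant closed curves,*

$$e(1/I)=\frac1{1+h^2},\qquad h=\sup\frac{|\oint a\cdot ds|}{\oint I^{-1/2}|ds|_G}. \tag{3.4}$$

PROOF. By (3.2) and Lemma 1.2, the risk $R_v$ of any separable estimate, if finite, is an admissible value of $\kappa$. Hence (iii) $\le$ (i). The estimates (1.3) show that (i) $\le$ (ii).

To prove (ii) $\le$ (iii), let $\kappa$ be admissible and put $z=(\kappa v-1/I)^{1/2}$. Fix $s_0\in S$ and define

$$\tau_0(s)=\inf\int\big(a\cdot ds+z\,|ds|_G\big),$$

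the infimum being over curves from $s_0$ to $s$. By (3.3) the integral over any closed curve is nonnegative, so $\tau_0$ is finite. The difference $\tau_0(s')-\tau_0(s)$ is at most the integral along any curve from $s$ to $s'$. Hence $\tau_0$ is locally Lipschitz, and

$$|\nabla\tau_0-a|_{G^{-1}}\le z\quad\text{a.e.}$$

It remains to smooth $\tau_0$. Given $\epsilon>0$, put $\delta=[(\kappa+\epsilon)v-1/I]^{1/2}-z$, which is a positive continuous function. Let $\chi_1,\chi_2,\dots$ be a smooth, locally finite partition of unity on $S$ with compact supports. Since $a$, $G$ and $z$ are continuous, a sufficiently fine mollification $\tau_j$ of $\tau_0$ satisfies, on the support of $\chi_j$,

$$|\nabla\tau_j-a|_{G^{-1}}\le z+\delta/2,\qquad|\tau_j-\tau_0|\,|\nabla\chi_j|_{G^{-1}}\le2^{-j-1}\delta .$$

The function $\tau=\sum\chi_j\tau_j$ has gradient $\sum\chi_j\nabla\tau_j+\sum(\tau_j-\tau_0)\nabla\chi_j$. Therefore $|\nabla\tau-a|_{G^{-1}}\le z+\delta$, that is, $V_\tau\le(\kappa+\epsilon)v$.

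Formula (3.4) is (iii) with $v=1/I$. ∎

The matrix $\Omega$ determines the loss on small families.

COROLLARY 3.1. *Let the family be regular, with $a$ continuously differentiable, and restrict it to $|s-s_0|_{G(s_0)}<\rho$. Then, as $\rho\to0$,*

$$e(1/I)=1-\tfrac14\rho^2I\,\|G^{-1/2}\Omega G^{-1/2}\|^2+o(\rho^2),$$

*where $I$, $G$ and $\Omega$ are evaluated at $s_0$ and the norm is the operator norm.*

PROOF. By an affine change of parameter assume that $s_0=0$ and $G(0)$ is the identity. Write $a(s)=a(0)+\Lambda s+o(|s|)$, and take $\tau=a(0)\cdot s+\frac12s^T\Lambda s$. Then $|\nabla\tau-a|\le\frac12\rho\|\Omega\|+o(\rho)$, so $h\le\frac12\rho I^{1/2}\|\Omega\|+o(\rho)$.

Conversely, take a circle of radius $\rho-\rho^2$ about 0, in a plane on which the bilinear form $\Omega$ attains its norm. The numerator in (3.4) is $\pi\rho^2\|\Omega\|+o(\rho^2)$ and the denominator is $2\pi\rho I^{-1/2}+o(\rho)$. This gives the matching lower bound for $h$. ∎

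3.2. *Comparison with $\Delta^{**}$ for unimodal densities.* Høyland's example of zero efficiency concerns $\Delta^*$ and a density whose support is disconnected. We now show that no separable estimate has a positive guarantee over all smooth unimodal families.

THEOREM 3.2. *For every $\epsilon>0$ there is a smooth two-parameter family of infinitely differentiable unimodal densities for which $e(v^{**})\le\epsilon$.*

PROOF. Let $g$ be a symmetric unimodal density that is constant on $[-1,1]$, vanishes outside $[-2,2]$, and has $g^{1/2}\in C_c^\infty$. For fixed $0<\eta<\frac18$ put

$$f_{\omega,y}(x)=\cos^2\omega\ g(x-y)+\sin^2\omega\ \eta^{-1}g(x/\eta),\qquad|\omega|<\pi/4,\quad|y|<\tfrac34 .$$

The support of the second term lies inside the flat part of the first. Hence these densities are unimodal, and their square roots are infinitely differentiable in $(x,\omega,y)$. By the Schwarz inequality the information for $\omega$ is at most 4. The information for $y$ is at most $I(g)$. Moreover,

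$$\int f_{\omega,y}^2\ge\big(\tfrac14+\eta^{-1}\sin^4\omega\big)\int g^2 .$$

Fix $0<\omega_0<\pi/4$ and follow three paths:

1. increase $\omega$ from 0 to $\omega_0$, with $y=-\frac12$;
2. increase $y$ from $-\frac12$ to $\frac12$, with $\omega=\omega_0$;
3. decrease $\omega$ from $\omega_0$ to 0, with $y=\frac12$.

The last density is the first one shifted by 1. If a separable estimate has $R=R_{v^{**}}<\infty$, then (3.2) and Lemma 1.1 give

$$1\le[R\,v^{**}(g)]^{1/2}\big[16\omega_0+I(g)^{1/2}\eta/\sin^4\omega_0\big].$$

Choosing first $\omega_0$ and then $\eta$ small enough forces $R\ge1/\epsilon$. ∎

**4. Two-piece distributions.**

4.1. *The guaranteed efficiencies.* Let $g$ be a symmetric, absolutely continuous density whose maximum is attained only at 0. Put $\psi=-g'/g$ and

$$M_j=\int|x|^j\psi^2g\,dx\qquad(j=0,1,2),$$

and assume that these integrals are finite. The two-piece family generated by $g$ is

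$$f_{\sigma,p}(x)=\begin{cases}(2/\sigma)\,g(x/(p\sigma)),&x<0,\\ (2/\sigma)\,g(x/(q\sigma)),&x\ge0,\end{cases}\qquad\sigma>0,\quad0<p<1,\quad q=1-p. \tag{4.1}$$

Define two angles in $(0,\pi/2)$ by

$$\cos\alpha=M_1/(M_0M_2)^{1/2},\qquad\sin\beta=M_2^{-1/2}.$$

THEOREM 4.1. *For the family* (4.1),

(i) *no separable estimate is efficient throughout any nonempty open set of $(\sigma,p)$;*

(ii) $e(1/I)=\sin^2\alpha$;

(iii) $e(v^{**})=M_0\,v^{**}(g)\cos^2[\max(\beta-\alpha,0)]$.

*Both guarantees are attained by estimates of the form* (1.3).

PROOF. Put

$$c=M_1/M_0,\qquad H=M_2-1,\qquad L=M_2-M_1^2/M_0 .$$

These numbers are positive: $H$ is the information of $g$ for scale, and $L>0$ by the Schwarz inequality.

We first compute the information matrix (cf. [9]). Let $W$ equal $|X-\zeta|/(p\sigma)$ or $|X-\zeta|/(q\sigma)$ according as $X<\zeta$ or $X>\zeta$. Let $U$ equal $-1/p$ or $1/q$ correspondingly. Then $W$ and $U$ are independent, with $EU=0$, $EU^2=1/(pq)$ and $EW\psi(W)=1$. The differential of the log density is

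$$[W\psi(W)-1]\,d\sigma/\sigma+U\psi(W)\,(d\zeta/\sigma-W\,dp).$$

The family is smooth because $M_0$ and $M_2$ are finite and the density is continuous at the join. The mode, the height at the mode and the mass to its left identify $\zeta$, $\sigma$ and $p$. Taking the mean square of the differential gives

$$I=\frac{M_0}{\sigma^2pq},\qquad a\cdot ds=-c\sigma\,dp,\qquad|ds|_G^2=H\frac{d\sigma^2}{\sigma^2}+L\frac{dp^2}{pq}. \tag{4.2}$$

In particular the family is regular.

(i) We have $|\Omega_{12}|=c>0$ everywhere, and Theorem 2.1 applies to any ball.

(ii) For $\tau=0$, formula (1.4) gives

$$IV_\tau=1+M_0c^2/L=M_2/L=1/\sin^2\alpha .$$

For the converse, use in (3.4) the boundary of the rectangle $\delta\le\sigma\le1$, $\delta\le p\le1-\delta$. As $\delta\to0$ the numerator tends to $c$. The element $I^{-1/2}|ds|_G$ equals $\sigma(L/M_0)^{1/2}|dp|$ on the sides where $\sigma$ is constant, and $(Hpq/M_0)^{1/2}|d\sigma|$ on the other two. So the denominator tends to $(L/M_0)^{1/2}$, and $h^2\ge M_0c^2/L$.

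(iii) Direct integration gives $v^{**}(f_{\sigma,p})=\sigma^2v^{**}(g)/4$. Substitute $p=(1-\cos t)/2$, $0<t<\pi$, so that $pq=\frac14\sin^2t$ and $dp^2/(pq)=dt^2$. For a constant $x$ take

$$\tau=x\sigma(\tfrac12-p)=\tfrac12x\sigma\cos t .$$

Then

$$d\tau-a\cdot ds=\tfrac12\sigma\big[x\cos t\ d\sigma/\sigma+(c-x)\sin t\ dt\big], \tag{4.3}$$

$$V_\tau=\frac{\sigma^2}4\Big[\frac{x^2}H\cos^2t+\Big(\frac1{M_0}+\frac{(c-x)^2}L\Big)\sin^2t\Big]. \tag{4.4}$$

Note that $M_0c^2=H+1-L$, and that $\alpha\ge\beta$ if and only if $L\ge1$.

Suppose $L\ge1$. The choice $x=c$ gives $V_\tau\le\sigma^2/(4M_0)$. This bound equals $1/I$ at $p=\frac12$, so no $\tau$ has a smaller value of $\sup V_\tau/\sigma^2$. By Theorem 3.1, $e(v^{**})=M_0v^{**}(g)$.

Suppose now $L<1$. Then the equation

$$x^2/H=1/M_0+(c-x)^2/L \tag{4.5}$$

has a root $x\in(0,c)$, and for this root $V_\tau=\sigma^2x^2/(4H)$. To show that this is best, consider the arc

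$$\sigma=(\sin t)^b,\qquad\delta\le t\le\pi-\delta,\qquad b=\frac{xL}{H(c-x)}>0 .$$

By (4.2) and (4.3) its tangent is a positive multiple of $G^{-1}(\nabla\tau-a)$. Along the arc we therefore have

$$d\tau-a\cdot ds=(V_\tau-1/I)^{1/2}|ds|_G .$$

Close the arc by the segment $\sigma=(\sin\delta)^b$, which contributes $O(\delta^b)$ to each integral involved. Since $\oint d\tau=0$, any $\kappa$ admissible in (3.3) satisfies

$$\int_{\rm arc}\big[(V_\tau-1/I)^{1/2}-(\kappa v^{**}-1/I)^{1/2}\big]\,|ds|_G\le O(\delta^b).$$

The ratio $V_\tau/v^{**}$ is constant. If $\kappa$ were smaller than this constant, the left side would be positive and would increase as $\delta\downarrow0$, which is impossible. Hence $e(v^{**})=v^{**}(g)H/x^2$.

It remains to solve (4.5). With $y=1/x$ it reads

$$M_2y^2-2M_1y+M_0(1-L/H)=0 .$$

Since $y>1/c>M_1/M_2$, we need the larger root, $y=[M_1+(M_0L/H)^{1/2}]/M_2$. Consequently

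$$H/x^2=M_0(\cos\alpha\cos\beta+\sin\alpha\sin\beta)^2=M_0\cos^2(\beta-\alpha).\qquad∎$$

4.2. *Numerical values.* Table 1 gives the two guaranteed efficiencies for three choices of $g$.

TABLE 1

*Best guaranteed efficiency of separable estimates in two-piece families*

| $g$ | $M_0$ | $M_1$ | $M_2$ | $e(1/I)$ | $e(v^{**})$ |
|---|---|---|---|---|---|
| Normal | $1$ | $(8/\pi)^{1/2}$ | $3$ | $1-8/(3\pi)=.151$ | $[4+(3\pi-8)^{1/2}]^2/27=.999$ |
| Logistic | $1/3$ | $(1+2\log2)/3$ | $(12+\pi^2)/9$ | $.219$ | $.957$ |
| Double exponential | $1$ | $1$ | $2$ | $1/2$ | $4/3$ |

In the normal and logistic cases $e(v^{**})<1$. Thus, in the sense of (3.1), no separable estimate matches $\Delta^{**}$ throughout either family, even though it may use knowledge of the family and $\Delta^{**}$ does not.

Relative to $1/I$ the loss has no bound, even among log-concave densities. If $g\propto\exp(-|x|^\rho)$ with $\rho\ge1$, all the densities (4.1) are log-concave, and Theorem 4.1(ii) gives

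$$e(1/I)=1-\frac1{\Gamma(2-1/\rho)\,\Gamma(2+1/\rho)},$$

which tends to zero as $\rho\to\infty$.
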